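# Oracle properties of the adaptive generalized fused lasso in high dimension under a misspecified graph

Claude

*Autonomous unpublished manuscript*

**Abstract** A network used to fuse regression coefficients usually contains misleading edges, which join unequal coefficients. Viallon et al. (2016) proved that, when the number $p$ of features is fixed, such edges do not destroy the oracle properties of the adaptive generalized fused lasso. We prove a finite-sample oracle theorem for the same criterion with $p\gg n$, using weights computed in polynomial time. In the linear model with sub-Gaussian features, it suffices that $n\gtrsim k\log p$ and that distinct coefficient values are separated by a multiple of $\sqrt{\log p/n}$. These two conditions are jointly optimal on every graph. The complexity $k$ measures how far the graph can be fragmented by discarding unreliable vertices and edges. It can remain bounded when the support and the number of misleading edges are both of order $p$. For logistic regression with a bounded signal, the same separation suffices when $n\gtrsim(k+\log p)^2$. We also show that the original weights can fail as soon as $p$ is of order $\sqrt n$.

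**Keywords** Fused lasso · Generalized linear models · Oracle property · Spanning trees · Model selection

## 1 Introduction

In genomics, imaging and spatial epidemiology, features often come with a network suggesting which of them have the same effect. Such networks are seldom accurate, and their errors are not evenly spread: a few poorly characterized features may be linked to a large part of the graph. Since features often outnumber observations, one would like to exploit the network without paying for each of its errors.

The fused lasso (Tibshirani et al. 2005) and its extension to graphs (Höfling et al. 2010) penalize differences between connected coefficients. Viallon et al. (2016) combined this penalty with the adaptive weights of Zou (2006). Their Theorem 2 states that, for fixed $p$ and any graph, the estimator recovers the support and the fused pairs, and has the limiting law of the oracle estimator. Their simulations nevertheless show that misleading edges matter in finite samples, and they leave the high-dimensional case open.

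Related work follows two lines. The first aims at exact recovery. Shen et al. (2012) and Zhu et al. (2013) reconstruct the oracle least squares estimator through non-convex criteria on a graph, Jeon et al. (2017) consider generalized linear models, and Wang et al. (2022) use combinatorial optimization. The tractable method of Ke et al. (2015) needs a preliminary estimate that ranks the groups correctly, and a separation of order $\sqrt{g\log p/n}$, where $g$ is the size of the largest group.

The second line concerns estimation error. For directly observed signals, Fan and Guan (2018) obtain bounds involving the total effective resistance of the misleading edges. For regression, Xu and Fan (2021) and Xu et al. (2020) give polynomial-time methods. The latter attains squared error $m\log(1+p/m)/n$ on any connected graph with $m$ misleading edges, so that thresholding it gives exact recovery at a separation growing like $\sqrt m$. Wang et al. (2021) study the localization of jumps on a chain.

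In this work we obtain exact recovery in polynomial time at separation $\sqrt{\log p/n}$, with no factor for group sizes, degrees or the number of misleading edges, and with no irrepresentability condition. The required sample size is governed by a complexity that is at most of the order of the sparsity, and, on connected graphs, of the edge count and the resistance above. It can be smaller than all three by a factor of order $p$. To our knowledge, both features are new. Section 2 describes the estimator and Sect. 3 states the results. Section 4 treats random designs and optimality. Proofs are collected in the Appendix.

## 2 The adaptive generalized fused lasso in high dimension

### 2.1 Models, loss function and penalty

The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $\exp\{y\,x_i^T\beta^*-b(x_i^T\beta^*)\}$ with respect to a fixed measure. Here $\beta^*\in\mathbb R^p\setminus\{0\}$, $p\ge2$, and the design $X$, with rows $x_i^T$, is fixed. We assume that
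$$0<b''\le1\ \text{ on }\mathbb R,\qquad b_3:=\sup|b'''|<\infty .$$
This covers the logistic model and the Gaussian linear model, for which $b_3=0$. A known dispersion is removed by rescaling, and there is no separate intercept. The loss is $J(\beta)=\sum_i\{b(x_i^T\beta)-Y_ix_i^T\beta\}$, with Hessian $\mathcal I(\beta)$. We write $\|\cdot\|$ for the Euclidean norm.

Let $G=(V,E)$ be any graph on $V=\{1,\dots,p\}$. Given an initial estimate $\tilde\beta$ and $\gamma>0$, the estimator $\hat\beta^{ad}$ minimizes the convex criterion of Viallon et al. (2016),
$$Q(\beta)=J(\beta)+\lambda^{(1)}\sum_{j\in V}\frac{|\beta_j|}{|\tilde\beta_j|^{\gamma}}+\lambda^{(2)}\sum_{(j,l)\in E}\frac{|\beta_j-\beta_l|}{|\tilde\beta_j-\tilde\beta_l|^{\gamma}},$$
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. They take for $\tilde\beta$ the maximum likelihood estimate, which is unavailable when $p>n$.

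### 2.2 Computation of the adaptive weights

For an ordering $\pi$ of $V$, set $\beta_{\pi(0)}=0$ and define the jumps of $\beta$ by
$$S_\pi(\beta)=\{1\le i\le p:\beta_{\pi(i)}\ne\beta_{\pi(i-1)}\},\qquad|\beta|_\pi=|S_\pi(\beta)|.$$
We use a list $\Pi$ of at most $p^5$ orderings, computed from $G$ alone (Proposition 1 below). The other inputs are an integer $K\ge1$, a curvature constant $\kappa\in(0,1]$ and a number $L\ge1+6\log p$. Set
$$\alpha=\frac{\kappa^4}{4096},\qquad\nu=\frac{10^5L}{\kappa^{8}},\qquad\nu_0=\max\Big\{\nu,\ J(0)-\sum_i\inf_\eta\{b(\eta)-Y_i\eta\}\Big\},$$
$$\nu_{t+1}=\max\{\nu,(1-\alpha/4)\nu_t\},\qquad T=\lceil4\alpha^{-1}\log(K\nu_0)\rceil .$$
The second term in $\nu_0$ equals $\|Y\|^2/2$ in the linear model and $n\log2$ in the logistic model.

For each $\pi\in\Pi$, start from $\beta^{\pi,0}=0$ and iterate
$$\beta^{\pi,t+1}\in\mathop{\arg\min}_{|\beta|_\pi\le K}\Big\{\nabla J(\beta^{\pi,t})^T\beta+\frac n2\|\beta-\beta^{\pi,t}\|^2+\nu_t|\beta|_\pi\Big\}.\tag{1}$$
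This is a least squares segmentation problem, which dynamic programming solves exactly in $O(Kp^2)$ operations (Auger and Lawrence 1989). Finally, let $\tilde\pi$ minimize $J(\beta^{\pi,T})+\nu|\beta^{\pi,T}|_\pi$ over $\Pi$, and set $\tilde\beta=\beta^{\tilde\pi,T}$.

Proximal steps with a geometrically decreasing jump penalty were used by Xu and Fan (2021). Allowing more jumps than the truth has, in order to handle any condition number, follows Jain et al. (2014) and Xu et al. (2020).

## 3 Theoretical results

Let $\mathcal A=\{j:\beta^*_j\neq0\}$, $p_0=|\mathcal A|$, and
$$\mathcal B=\{(j,l)\in E:\beta_j^*=\beta_l^*\ne0\},\qquad\mathcal M=\{(j,l)\in E:\beta^*_j\ne\beta^*_l\}.$$
Thus $\mathcal M$ is the set of misleading edges. Define $\mathcal A_n$ and $\mathcal B_n$ likewise from $\hat\beta^{ad}$. Let $\Delta$ be the smallest distance between distinct elements of $\{0,\beta_1^*,\dots,\beta_p^*\}$.

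Let $\mathcal A_1,\dots,\mathcal A_{s_0}$ be the connected components of $(\mathcal A,\mathcal B)$. The oracle space $\mathcal O$ consists of the vectors that vanish outside $\mathcal A$ and are constant on each $\mathcal A_s$. For $\beta\in\mathcal O$, let $\beta_{\mathcal B}\in\mathbb R^{s_0}$ list these constants, and let $\mathcal I_{\mathcal B}$ be the Fisher information at $\beta^*$ in these coordinates. The oracle estimator $\hat\beta^{or}$ minimizes $J$ over $\mathcal O$. Our measure of complexity is
$$k=\min_{\pi\in\Pi}\Big|\bigcup_{\beta\in\mathcal O}S_\pi(\beta)\Big|,\qquad\text{so that } s_0\le k\le p.$$

We say that $G$ is *$(f,m)$-misspecified* if all misleading edges can be removed by deleting $m$ edges together with all edges incident to $f$ vertices. Let $g_G(f,m)$ be the largest increase in the number of connected components that any deletion of this size can cause. Let $\varphi_G$ be the least concave majorant of $g_G$ on $[0,p]\times[0,|E|]$. Finally, let $c_0\le s_0$ be the number of components of $G$ that meet $\mathcal A$, and let $R_e\le1$ be the effective resistance of the edge $e$.

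**Proposition 1** *A list $\Pi$ of at most $p^5$ orderings can be computed from $G$ in polynomial time such that, for every $\beta^*$ and every $(f,m)$ for which $G$ is $(f,m)$-misspecified,*
$$k\le\min\Big\{2p_0,\ \ 2c_0+2\sum_{e\in\mathcal M}R_e,\ \ 2c_0+6\varphi_G(f,m)\Big\}.$$

If $G$ contains a spanning tree of maximum degree $D$, then $\varphi_G(f,m)\le Df+m$, because the deletion removes at most that many edges of the tree. The tree need not be known, and this bound is unaffected by the degrees of the $f$ unreliable vertices in $G$.

We now state our assumptions. Call *generators* the indicator vectors $u_{\pi,i}$ of the sets $\{\pi(i),\dots,\pi(p)\}$, for $\pi\in\Pi$. Any $\beta$ is a linear combination of the $u_{\pi,i}$ with $i\in S_\pi(\beta)$. Let $\mathcal C$ be the set of linear combinations of at most $2K$ generators. Put $k_\pi=|\beta^*|_\pi$ and $W_\pi=\mathrm{span}\{u_{\pi,i}:i\in S_\pi(\beta^*)\}$. Let $\mathcal F$ be the family consisting of $\mathcal O$ and of the spaces $W_\pi$ with $k_\pi\le K$.

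- **AH1** For some $r\ge\|\beta^*\|$ and all $h,\beta\in\mathcal C$ with $\|\beta-\beta^*\|\le r$,
$$h^T\mathcal I(\beta)h\ge\kappa n\|h\|^2,\qquad\|Xh\|^2\le n\|h\|^2.$$
- **AH2** For all $W\in\mathcal F$ and $h\in W$,
$$b_3\|Xh\|_4^2\le\frac{n\sqrt L}{\dim W+L}\|h\|^2 .$$

AH1 is a restricted eigenvalue condition, whose upper bound fixes the scale of the features. Any $\kappa>0$ is allowed. AH2 limits the non-linearity of the score and is void in the linear model. Below, $C$ is a sufficiently large constant depending only on $\kappa$, and we require
$$Ck\le K\le\frac{nr^2}{CL}.\tag{2}$$

**Theorem 1** *Under AH1 and (2), with probability at least $1-e^{-L}$,*
$$\|\tilde\beta-\beta^*\|^2\le CkL/n .$$

On a connected graph this is $O(\{1+\varphi_G(f,m)\}L/n)$. Up to the factor $L$, no bound that is concave in $(f,m)$ can be smaller, whatever the connected graph and the estimator. Indeed, the vectors for which $G$ is $(f,m)$-misspecified contain a linear space of dimension $1+g_G(f,m)$. In the Gaussian model with $X^TX=nI$, the minimax squared error on that space is of order $\{1+g_G(f,m)\}/n$.

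Before turning to oracle properties, we show that the original weights cannot be kept, even when they are well defined.

**Proposition 2** *Consider the Gaussian model with $X^TX=nI$, maximum likelihood weights and a fixed $\gamma>0$. Let $\beta^*=(\Delta,\Delta,\Delta,0,\dots,0)^T$ and $E=\{(1,2)\}\cup\{(3,j):j\ge4\}$. Suppose that $n\Delta^2/\log p\to\infty$ and $p\ge(\sqrt n\Delta)^\gamma$. Then no deterministic sequences $\lambda^{(1)},\lambda^{(2)}\ge0$ give both $\mathbb P(\mathcal A_n=\mathcal A,\mathcal B_n=\mathcal B)\to1$ and the oracle limit $\sqrt n(\hat\beta^{ad}_3-\Delta)\to_d\mathcal N(0,1)$.*

For $\gamma=\Delta=1$, failure thus occurs at $p=\lceil\sqrt n\rceil$, although $k\le6$. Our main result avoids it by allowing $\gamma$ to grow logarithmically. Set $\delta_n=8\kappa^{-1}\sqrt{\nu/n}$, which is of order $\sqrt{L/n}$.

**Theorem 2** *Assume AH1–2, (2) and $n\Delta^2\ge CL$. Let $\gamma>0$ and $\rho\in(0,1]$, and suppose that for $i=1,2$,*
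$$\frac{20p\sqrt{nkL}}{\kappa}\,(2\delta_n)^\gamma\le\lambda^{(i)}\le\frac{\rho\sqrt n}{p_0+|\mathcal M|}\Big(\frac\Delta2\Big)^\gamma .\tag{3}$$
*Then, with probability at least $1-4e^{-L}$, $Q$ has a unique minimizer and properties 1 and 2 hold.*

1. *Exact selection: $\mathcal A_n=\mathcal A$ and $\mathcal B_n=\mathcal B$.*
2. *Oracle equivalence: $\sqrt n\,\|\hat\beta^{ad}-\hat\beta^{or}\|\le4\rho/\kappa$.*
3. *Asymptotic normality: let $\chi=\sup_{h\in\mathcal O\setminus\{0\}}\|Xh\|_4^2/\|h\|^2$. If $b$ and $\kappa$ are fixed, $L\to\infty$, $\rho\to0$ and $b_3s_0\chi/n\to0$, then for any sequence of non-zero $c\in\mathbb R^{s_0}$,*
$$(c^T\mathcal I_{\mathcal B}^{-1}c)^{-1/2}\,c^T(\hat\beta^{ad}_{\mathcal B}-\beta^*_{\mathcal B})\to_d\mathcal N(0,1).$$

*Condition (3) always holds, with $\rho=1/n$, for*
$$\gamma=\log(20\kappa^{-1}np^4\sqrt L),\qquad\lambda^{(1)}=\lambda^{(2)}=20\kappa^{-1}p^2\sqrt{nL}\,(2\delta_n)^\gamma.\tag{4}$$

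The choice (4) does not involve $\Delta$, $k$ or $\mathcal M$. For fixed $p$, $\beta^*$ and $\gamma$, letting $L$ diverge slowly turns (3) into $\lambda^{(i)}/\sqrt n\to0$ and $\lambda^{(i)}n^{(\gamma-1)/2}\to\infty$. This is exactly the range in Theorem 2 of Viallon et al. (2016).

The proof also applies when $\Pi$ and $k$ are derived from $G$ while the penalty uses any graph containing $G$, since this only shrinks $\mathcal O$. With the clique in the penalty, the oracle has one parameter per distinct non-zero value. Under the conditions of Theorem 2, edges missing from $G$ therefore need not cost any efficiency either.

## 4 Application to random designs and graphs with hubs

Suppose that the $x_i$ are i.i.d., that $x_i^Th$ has sub-Gaussian norm at most $\psi\|h\|$ for all $h$, and that the eigenvalues of $\Sigma=\mathbb Ex_ix_i^T$ lie in $[\sigma,1/2]$ with $\sigma>0$. The matrix $\Sigma$ is otherwise unknown.

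**Corollary 1** *There are constants $\kappa,c_1,C_1>0$, depending only on $\sigma,\psi$ and, in case (b), on $b$ and $B$, such that the following hold with the tuning (4) and probability at least $1-9e^{-L}$.*

*(a) In the linear model, let $K=\lfloor c_1n/L\rfloor$. The bound of Theorem 1 holds if $n\ge C_1kL$. If also $n\Delta^2\ge C_1L$, properties 1 and 2 hold.*

*(b) For any family of Sect. 2.1 and $\|\beta^*\|\le B$, the statement about Theorem 1 is unchanged. Properties 1 and 2 hold with $K=\lfloor c_1\sqrt n\rfloor$ if $n\ge C_1(k+L)^2$ and $n\Delta^2\ge C_1L$.*

*Property 3 then holds if $L\to\infty$ and, in case (b), $s_0^2/n\to0$.*

As an illustration, take a chain with coefficients equal to $1$ on its first half and to $2$ on its second half, and join the first vertex to all others. Then $p_0=p$, the groups have size $p/2$, and $|\mathcal M|\ge p/2$. Every misleading edge has an endpoint of degree at most three, hence resistance at least $1/3$. Guarantees based on sparsity, group sizes, edge counts or resistances therefore require $n\gtrsim p$. However, the graph is $(1,1)$-misspecified and contains a spanning path, so $k\le20$. In the linear model, $n$ of order $\log p$ suffices. If $f$ further vertices receive arbitrary additional edges, $n$ of order $(f+1)\log p$ suffices.

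The next result shows that the conditions in (a) are sharp. It is the classical Fano bound for sparse regression (Wang et al. 2010), which applies because $k\le2p_0$.

**Proposition 3** *Let $G$ be any graph, $p\ge256$ and $1\le q\le\sqrt p$. Consider the Gaussian model with independent $\mathcal N(0,1/2)$ design entries. If some estimator recovers $\mathcal A$ with probability at least $1/2$ for all $\beta^*$ with $k\le2q$ and separation at least $\Delta$, then*
$$n\log(1+q\Delta^2)\ge\tfrac14q\log p .$$
*In particular $n\Delta^2\ge\frac14\log p$, and if $n\Delta^2=O(\log p)$ then $q\log p=O(n)$.*

## 5 Discussion

Misleading edges have two distinct costs. The first is a shrinkage bias, which explains Proposition 2 and disappears once $\gamma$ is of order $\log(np)$. The second is a loss of prior information, which we bound through the fragmentation of the graph. Counting misleading edges can overstate this loss by a factor of order $p$.

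Several limitations remain. Our constants are not meant for practical tuning, and we report no numerical study. Families with unbounded variance, such as the Poisson, are covered by the fixed $p$ theorem of Viallon et al. (2016) but not by ours. In Corollary 1(b), the separation condition and the bound on $\|\beta^*\|$ force $p_0\lesssim n/L$, so we obtain exact recovery with $p_0\gg n$ for random designs only in the linear model. Theorem 1 has no such restriction. Finally, we do not know whether $\log p$ can be replaced by $\log(1+p/k)$ in Theorem 1, as in the edge-count bound of Xu et al. (2020), or whether $\varphi_G$ can be replaced by $g_G$ in polynomial time.

## Appendix

### Proof of Proposition 1

Partition $V\cup\{0\}$ into the classes $\mathcal A_1,\dots,\mathcal A_{s_0}$ and $(V\setminus\mathcal A)\cup\{0\}$, and put $\pi(0)=0$. A position $i$ is counted in $k$ exactly when $\pi(i-1)$ and $\pi(i)$ lie in different classes. One of them then lies in $\mathcal A$, so $k\le2p_0$.

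Let $\mathcal T$ be a maximal spanning forest of $G$. List its trees one after the other, each in depth-first order, as in Padilla et al. (2018). Within a tree, consecutive vertices are joined by disjoint portions of a tour that uses each edge twice. A portion joining different classes contains a misleading edge. Among the positions at which a new tree starts, at most $2c_0$ involve a vertex of $\mathcal A$. Hence, if this ordering belongs to $\Pi$,
$$k\le2c_0+2|\mathcal T\cap\mathcal M|.$$

Let $\mathcal P\subset\mathbb R^E$ be the convex hull of the indicator vectors of the maximal spanning forests. Fan and Guan (2018) also use this polytope, to weight edges. Linear optimization over $\mathcal P$ takes polynomial time. Hence any rational $x\in\mathcal P$ can be written in polynomial time as a convex combination of at most $|E|+1$ forests (Grötschel et al. 1988). If $\Pi$ contains their orderings, averaging gives
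$$k\le2c_0+2\sum_{e\in\mathcal M}x_e.\tag{5}$$

We apply this first to $x=(R_e)$, which lies in $\mathcal P$ because it lists the edge probabilities of a uniform maximal spanning forest. We also apply it, for each pair of integers $0\le f\le p$ and $0\le m\le|E|$, to a minimizer over $\mathcal P$ of
$$\Phi(x)=\max_{y,z}\sum_{e=(j,l)\in E}x_e(y_j+y_l+z_e),$$
where $y\in[0,1]^V$, $z\in[0,1]^E$, $\sum y_j=f$ and $\sum z_e=m$. The inner maximum is found by sorting, so this linear program is solvable in polynomial time by the ellipsoid method. In total, $|\Pi|\le(p+2)(|E|+1)^2\le p^5$.

If $G$ is $(f,m)$-misspecified, choosing indicator vectors for $y$ and $z$ gives $\sum_{\mathcal M}x_e\le\Phi(x)$. By the minimax theorem, $\min_{\mathcal P}\Phi$ equals the weight of a minimum spanning forest for the weights $y_j+y_l+z_e$, for some admissible $(y,z)$.

By Kruskal's algorithm, the number of edges of weight greater than $t$ in that forest equals the increase in the number of components when all edges of weight greater than $t$ are deleted from $G$. Each such edge touches $U_t=\{j:y_j>t/3\}$ or belongs to $F_t=\{e:z_e>t/3\}$. The average of $(|U_t|,|F_t|)$ over $t\in[0,3]$ is $(f,m)$. By Jensen's inequality,
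$$\min_{\mathcal P}\Phi\le\int_0^3\varphi_G(|U_t|,|F_t|)\,dt\le3\varphi_G(f,m).$$
Together with (5), this proves the proposition. ∎

### Proof of Theorem 1

Put
$$a=\kappa^2/16,\qquad\tau=a/4,\qquad A=8/\alpha,\qquad\zeta=\tau\nu/4.$$
Then $\alpha=\tau^2$ and $361\kappa^{-6}L\le\zeta\le\nu/2$. We take $C$ large enough for (2) to imply
$$K\ge6A^2k,\qquad nr^2\ge K\nu/(2a)\ge256KL/\kappa^2.\tag{6}$$
Let $k_*=\min_\pi k_\pi$, so that $1\le k_*\le k$.

*Step 1: the noise.* Let $\xi=Y-\mathbb EY$. Since $b''\le1$, we have $\mathbb Ee^{v^T\xi}\le e^{\|v\|^2/2}$ for all $v$. Write $N(W)$ for the norm of the orthogonal projection of $\xi$ onto $XW$. For a deterministic space $W$ of dimension at most $s$, the inequality of Hsu et al. (2012) gives $N(W)^2\le s+2\sqrt{sx}+2x$ with probability at least $1-e^{-x}$. Thus
$$\mathbb P\{N(W)^2>2s+3x\}\le e^{-x}.\tag{7}$$
There are at most $p^6\le e^{L-1}$ generators. Taking $x=2sL$ and summing over $s\ge1$, the following event has probability at least $1-e^{-L}$:

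(E1) $N(W)^2\le8sL$ for all $s\ge1$ and all $W$ spanned by $s$ generators.

We work on this event.

*Step 2: growth of the loss.* Differences of iterates lie in $\mathcal C$, and for $h\in\mathcal C$ and any $\beta$,
$$J(\beta+h)\le J(\beta)+\nabla J(\beta)^Th+n\|h\|^2/2.\tag{8}$$
Hence $J(\beta^{\pi,t})+\nu_t|\beta^{\pi,t}|_\pi$ is non-increasing in $t$, and every iterate satisfies $J(\beta^{\pi,t})\le J(0)$.

Let $\beta$ be an iterate for any $\pi\in\Pi$, with $s=|\beta|_\pi$ and $d=\|\beta-\beta^*\|$. Using AH1 up to distance $r$, convexity beyond it, and (E1),
$$J(\beta)-J(\beta^*)\ge\tfrac12\kappa nd\min(d,r)-d\sqrt{8(s+k_*)Ln}.$$
By (6), the square root is at most $\kappa nr/4$. Likewise, (8) and (E1) give $J(0)-J(\beta^*)\le nr^2/2+\kappa nr^2/4\le nr^2$. If $d>r$, it follows that $\kappa nrd/4\le nr^2$. In all cases, therefore, $\min(d,r)\ge\kappa d/4$. The first term above is then at least $2and^2$, and the second is at most $and^2+2(s+k_*)L/a$ in absolute value. Consequently,
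$$J(\beta)-J(\beta^*)\ge an\|\beta-\beta^*\|^2-\zeta(|\beta|_\pi+k_*).\tag{9}$$

*Step 3: one iteration.* Fix $\pi$ and a reference point $\theta\in W_\pi$. Let $\beta=\beta^{\pi,t}$, $\beta^+=\beta^{\pi,t+1}$, and
$$d=\|\beta-\theta\|,\qquad\Lambda=J(\beta)-J(\theta),\qquad q'=|S_\pi(\beta^*)\setminus S_\pi(\beta)|,$$
$$\Psi(\cdot)=J(\cdot)-J(\theta)+\nu_t(|\cdot|_\pi-k_\pi).$$
Suppose that $|\beta|_\pi+k_\pi\le K$. Then $\beta+\tau(\theta-\beta)$ and $\theta$ are both feasible in (1), with at most $|\beta|_\pi+q'$ and $k_\pi$ jumps respectively. By convexity, $\nabla J(\beta)^T(\theta-\beta)\le-\Lambda$. Comparing $\beta^+$ with these two points and using (8) gives
$$\Psi(\beta^+)\le\Psi(\beta)-\tau\Lambda+\tfrac12\alpha nd^2+\nu_tq',\qquad\Psi(\beta^+)\le\tfrac12nd^2.\tag{10}$$
Suppose also that $\Lambda\ge and^2-\zeta z$ for some $z\ge0$. Average the inequalities (10) with weights $1-\alpha$ and $\alpha$. Since $(1-\alpha)\tau a\ge2\alpha$ and $\tau\zeta=\alpha\nu/4$,
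$$\Psi(\beta^+)\le(1-\alpha)\Psi(\beta)-\alpha nd^2+\nu_tq'+\alpha\nu z/4.\tag{11}$$

*Step 4: induction.* Let $\pi$ satisfy $2Ak_\pi\le K$. Put $z_t=|\beta^{\pi,t}|_\pi+k_\pi$ and $\Gamma_t=J(\beta^{\pi,t})-J(\beta^*)+\nu_tz_t$. We claim that, for all $t$,
$$an\|\beta^{\pi,t}-\beta^*\|^2+\tfrac12\nu_tz_t\le\Gamma_t\le A\nu_tk_\pi.\tag{12}$$
The left inequality follows from (9). The right one holds at $t=0$ by the choice of $\nu_0$. If it holds at $t$, then $z_t\le2Ak_\pi\le K$, so (11) applies with $\theta=\beta^*$ and $z=z_t$. We have $\Gamma_t=\Psi(\beta^{\pi,t})+2\nu_tk_\pi$, $q'\le k_\pi$ and $\nu z_t\le2\Gamma_t$. Hence
$$\Gamma_{t+1}\le(1-\alpha/2)\Gamma_t+2\nu_tk_\pi\le(1-\alpha/4)A\nu_tk_\pi\le A\nu_{t+1}k_\pi,$$
which proves (12).

Finally, $\nu_T=\nu$. Apply (12) to an ordering with $k_\pi=k_*$, and then use the definition of $\tilde\pi$ and (9). This gives
$$an\|\tilde\beta-\beta^*\|^2+\tfrac12\nu|\tilde\beta|_{\tilde\pi}\le A\nu k,\tag{13}$$
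and the theorem follows. ∎

### Proof of Proposition 2

The maximum likelihood estimate $\tilde\beta$ has law $\mathcal N(\beta^*,I/n)$, and $\nabla J(\beta)=n(\beta-\tilde\beta)$. Since $\|\tilde\beta-\beta^*\|_\infty=o_{\mathbb P}(\Delta)$, the weights of the vertices $1,2,3$ and of the edges $(3,j)$ equal $(1+o_{\mathbb P}(1))\Delta^{-\gamma}$, uniformly in $j$.

Suppose that both properties hold. With probability tending to one, $\hat\beta^{ad}_3>0$ and $\hat\beta^{ad}_j=0$ for $j\ge4$. Stationarity in $\beta_3$ then gives
$$\sqrt n(\tilde\beta_3-\hat\beta_3^{ad})=(1+o_{\mathbb P}(1))t_n,\qquad t_n=\frac{\lambda^{(1)}+(p-3)\lambda^{(2)}}{\sqrt n\,\Delta^\gamma}.$$
The left side is tight, so $t_n$ is bounded. Along a subsequence with $t_n\to t$, the limit law of $\sqrt n(\hat\beta^{ad}_3-\Delta)$ is $\mathcal N(-t,1)$. Hence $t_n\to0$.

Let $Z=\sqrt n|\tilde\beta_1-\tilde\beta_2|$. On the event $\hat\beta_1^{ad}=\hat\beta_2^{ad}$, subtracting the stationarity conditions for $\beta_1$ and $\beta_2$ yields
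$$Z\le(2+o_{\mathbb P}(1))t_n+2\lambda^{(2)}n^{(\gamma-1)/2}Z^{-\gamma}.$$
But $\lambda^{(2)}n^{(\gamma-1)/2}\le t_n(\sqrt n\Delta)^\gamma/(p-3)\to0$, while $Z$ has the law of $|\mathcal N(0,2)|$. The probability of this event thus tends to zero, a contradiction. ∎

### Proof of Theorem 2

The main task is to sharpen (13) to $\|\tilde\beta-\beta^*\|_\infty\le\delta_n$. We show that the iterates contract towards a restricted maximum likelihood estimate. A contraction of this kind is known for hard thresholding in sparse linear regression (see, e.g., Zhang et al. 2025). We keep the previous notation, and take $C$ so large that
$$n\Delta^2\ge32\nu/\alpha,\qquad\Delta\ge4e\,\delta_n.\tag{14}$$

*Step 1: the noise.* Let $H=\mathcal I(\beta^*)$. Each $W\in\mathcal F$ contains $\beta^*$, lies in $\mathcal C$ and has dimension at most $K$. By AH1, $H$ is positive definite on $W$. Define $v_{W,j}\in W$ by $v_{W,j}^THh=h_j$ for all $h\in W$. When $k_\pi\le K$, let $P_\pi$ be the $H$-orthogonal projection onto $W_\pi$. These objects are deterministic. By (7), with $x=2L$, $2L$ and $2qL$ respectively, each of the following events has probability at least $1-e^{-L}$:

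(E2) $N(W)^2\le8(\dim W+L)$ for all $W\in\mathcal F$.

(E3) $|\xi^TXv_{W,j}|\le\sqrt{8L}\,\|Xv_{W,j}\|$ for all $W\in\mathcal F$ and all $j$.

(E4) $N(\mathrm{span}\{(I-P_\pi)u_{\pi,i}:i\in S\})^2\le8qL$ for all $\pi$ with $k_\pi\le K$ and all sets $S$ of $q\ge1$ positions.

We work on the intersection of (E1)–(E4).

*Step 2: restricted estimates.* For $W\in\mathcal F$ and $h\in W$ with $\|h\|\le r$,
$$J(\beta^*+h)-J(\beta^*)\ge\tfrac12\kappa n\|h\|^2-N(W)\sqrt n\|h\|.$$
By convexity, (E2) and (6), $J$ has a unique minimizer $\theta_W$ over $W$, and
$$\|\theta_W-\beta^*\|^2\le\frac{4N(W)^2}{\kappa^2n}\le\frac{32(\dim W+L)}{\kappa^2n}\le\min\Big\{\frac{r^2}4,\frac{K\nu}{2an}\Big\}.\tag{15}$$
A Taylor expansion of $b'$, followed by AH2 and (15), gives
$$\nabla J(\theta_W)=H(\theta_W-\beta^*)+X^T(\epsilon_W-\xi),\qquad\|\epsilon_W\|\le\frac{b_3}2\|X(\theta_W-\beta^*)\|_4^2\le\frac{16\sqrt L}{\kappa^2}.\tag{16}$$
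This gradient is orthogonal to $W$. With $v=v_{W,j}$, we obtain $(\theta_W-\beta^*)_j=(\xi-\epsilon_W)^TXv$. Moreover $\kappa n\|v\|^2\le v^THv=v_j\le\|v\|$, so $\|Xv\|\le1/(\kappa\sqrt n)$. By (E3),
$$\|\theta_W-\beta^*\|_\infty\le19\kappa^{-3}\sqrt{L/n}\le\delta_n/2.\tag{17}$$

*Step 3: the selected ordering.* The squared increments of a vector $h$ along an ordering sum to at most $4\|h\|^2$. Therefore $\tilde\beta$ misses at most $4\|\tilde\beta-\beta^*\|^2/\Delta^2$ of the jumps of $\beta^*$ along $\tilde\pi$. By (13) and (14), this number is at most $Ak$, and $|\tilde\beta|_{\tilde\pi}\le2Ak$. Thus $k_{\tilde\pi}\le3Ak$. By (6), the bounds (12) hold for $\pi=\tilde\pi$. All our events are uniform over $\Pi$, so we may now fix $\pi=\tilde\pi$ and $\theta=\theta_{W_\pi}$.

*Step 4: contraction towards $\theta$.* Let $t_1$ be the first $t$ with $\nu_t=\nu$, and let $\beta=\beta^{\pi,t}$ with $t\ge t_1$. By (12) and (6), $|\beta|_\pi+k_\pi\le K$ and
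$$\|\beta-\beta^*\|^2\le K\nu/(2an)\le r^2.\tag{18}$$
Let $h=\beta-\theta$, $d=\|h\|$, $q=|S_\pi(\beta)\setminus S_\pi(\beta^*)|$ and $w=(I-P_\pi)h$. Then $w\in\mathcal C$ and
$$\kappa\|Xw\|^2\le\kappa n\|w\|^2\le w^THw\le h^THh\le nd^2.$$
If $q=0$, then $w=0$. Otherwise $w$ belongs to one of the spaces in (E4), with $q$ positions. Since $\nabla J(\theta)\perp W_\pi$ and $w^TH(\theta-\beta^*)=0$, (16) gives in both cases
$$|\nabla J(\theta)^Th|=|(\epsilon_{W_\pi}-\xi)^TXw|\le19\kappa^{-5/2}\sqrt{qLn}\;d.$$
By (15) and (18), AH1 applies on the segment from $\theta$ to $\beta$. Hence
$$\Lambda=J(\beta)-J(\theta)\ge\tfrac14\kappa nd^2-361\kappa^{-6}qL\ge and^2-\zeta q.$$
In contrast with (9), only the spurious jumps are charged here.

By (17) and (14), $\theta$ jumps by at least $\Delta/2$ at each position of $S_\pi(\beta^*)$. The number $q'$ of these positions missed by $\beta$ thus satisfies $q'\Delta^2/4\le4d^2$. By (14), $\nu q'\le\alpha nd^2/2$. Since $|\beta|_\pi-k_\pi=q-q'$ and $\alpha\le a$,
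$$\Psi(\beta)=\Lambda+\nu(q-q')\ge\tfrac12(and^2+\nu q).\tag{19}$$
Inequality (11) with $z=q$ now yields $\Psi(\beta^+)\le(1-\alpha/2)\Psi(\beta)$.

The second inequality in (10), with (15) and (18), gives $\Psi(\beta^{\pi,t_1+1})\le K\nu/a$. Also $t_1\le1+4\alpha^{-1}\log(\nu_0/\nu)$, so $T-t_1-1\ge2\alpha^{-1}\log(K\nu)$. Therefore $\Psi(\tilde\beta)\le1/a$. By (19), $\|\tilde\beta-\theta\|^2\le2/(a^2n)\le\delta_n^2/4$. Together with (17), this proves
$$\|\tilde\beta-\beta^*\|_\infty\le\delta_n.\tag{20}$$

*Step 5: minimization of $Q$.* Let $Q_0$ be the sum of $J$ and of the penalty terms indexed by $\mathcal A$ and $\mathcal M$. By (20), the denominators of these terms are at least $(\Delta/2)^\gamma$. By (3), their coefficients sum to at most $\rho\sqrt n$. Every other penalty term has denominator at most $(2\delta_n)^\gamma$, hence coefficient at least $\omega=20\kappa^{-1}p\sqrt{nkL}$.

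On $\mathcal O$ we have $Q=Q_0$. For $\beta\in\mathcal O$ at distance $d\le r/2$ from $\hat\beta^{or}=\theta_{\mathcal O}$,
$$Q(\beta)-Q(\hat\beta^{or})\ge\tfrac12\kappa nd^2-2\rho\sqrt n\,d.$$
By (6), $4/(\kappa\sqrt n)<r/2$. So $Q$ has a unique minimizer $\bar\beta$ over $\mathcal O$, and $\|\bar\beta-\hat\beta^{or}\|\le4\rho/(\kappa\sqrt n)$. By (17), $\|\bar\beta-\beta^*\|_\infty\le\delta_n<\Delta/2$. Thus $\bar\beta$ has support $\mathcal A$, and its non-zero fused pairs are exactly those of $\mathcal B$. It remains to show that $\bar\beta$ is the unique minimizer over $\mathbb R^p$.

None of the absolute values in $Q_0$ vanishes at $\bar\beta$. Hence $Q_0$ is differentiable there, and $\nabla Q_0(\bar\beta)\perp\mathcal O$. Each coordinate vector is a combination of at most two generators. The columns of $X$ therefore satisfy $\|X_j\|\le\sqrt n$ and, by (E1), $|X_j^T\xi|\le4\sqrt{nL}$. Using (15) and $s_0+L\le2kL$,
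$$\|\nabla J(\bar\beta)\|_\infty\le4\sqrt{nL}+n\|\bar\beta-\beta^*\|\le16\kappa^{-1}\sqrt{nkL}.$$
It follows that $\|\nabla Q_0(\bar\beta)\|_1\le16\kappa^{-1}p\sqrt{nkL}+2\sqrt n<\omega$.

For $\beta\in\mathbb R^p$, put $D(\beta)=\sum_{j\notin\mathcal A}|\beta_j|+\sum_{(j,l)\in\mathcal B}|\beta_j-\beta_l|$. Let $\beta'\in\mathcal O$ agree with $\beta$ at one vertex of each $\mathcal A_s$. Each $\mathcal A_s$ is connected by edges of $\mathcal B$, so $\|\beta-\beta'\|_\infty\le D(\beta)$. By convexity,
$$Q(\beta)\ge Q_0(\beta)+\omega D(\beta)\ge Q(\bar\beta)+\nabla Q_0(\bar\beta)^T(\beta-\beta')+\omega D(\beta).$$
The right side exceeds $Q(\bar\beta)$ unless $D(\beta)=0$, that is, unless $\beta\in\mathcal O$. Hence $\hat\beta^{ad}=\bar\beta$, which proves properties 1 and 2.

The choice (4) satisfies (3) because $k\le p$, $p_0+|\mathcal M|\le p^2$ and, by (14), $(4\delta_n/\Delta)^\gamma\le e^{-\gamma}$.

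*Step 6: asymptotic normality.* Let $u\in\mathcal O$ satisfy $u_{\mathcal B}=\mathcal I_{\mathcal B}^{-1}c$, and rescale $c$ so that $u^THu=c^T\mathcal I_{\mathcal B}^{-1}c=1$. Then $\|Xu\|^2\le n\|u\|^2\le1/\kappa$. By (16),
$$c^T(\hat\beta^{ad}_{\mathcal B}-\beta^*_{\mathcal B})=\xi^TXu-\epsilon_{\mathcal O}^TXu+u^TH(\hat\beta^{ad}-\hat\beta^{or}).$$
The last term is at most $4\rho/\kappa$ in absolute value. Since $\mathbb EN(\mathcal O)^2\le s_0$, the first inequalities in (15) and (16) give $\|\epsilon_{\mathcal O}\|=O_{\mathbb P}(b_3\chi s_0/n)=o_{\mathbb P}(1)$.

The first term is centered with variance one. It is Gaussian if $b_3=0$. If $b_3>0$, then $\sum_i\mathbb E(\xi_ix_i^Tu)^4=O(\|Xu\|_4^4)=O(\chi^2/n^2)\to0$, and Lyapunov's theorem concludes the proof. ∎

### Proof of Corollary 1

We verify the assumptions and then condition on $X$. Below, $C'$ denotes constants depending only on $\psi$. Let $W$ be a fixed space of dimension at most $2K$ and $I\subset\{1,\dots,n\}$. The sub-Gaussian covariance bound (Vershynin 2012, Theorem 5.39 and Remark 5.40) gives, with probability at least $1-2e^{-x}$,
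$$\Big|\sum_{i\in I}\{(x_i^Th)^2-h^T\Sigma h\}\Big|\le C'\big\{\sqrt{|I|(K+x)}+K+x\big\}\|h\|^2\quad\text{for all }h\in W.$$
The set $\mathcal C$ is a union of at most $e^{2KL}$ such spaces. Take $I=\{1,\dots,n\}$ and $x=3KL$. If $KL/n$ is small enough, then $\sigma n\|h\|^2/2\le\|Xh\|^2\le n\|h\|^2$ on $\mathcal C$, with probability at least $1-2e^{-L}$. In the linear model, this is AH1 with $\kappa=\sigma/2$ and arbitrarily large $r$, and (a) follows.

For (b), let $r=\max(B,1)$. Take a further union bound over all $I$ with $|I|\le\vartheta n$, using $x=3KL+\vartheta n\log(e/\vartheta)$. For a small constant $\vartheta$ and small $KL/n$, we obtain $\sum_{i\in I}(x_i^Th)^2\le\sigma n\|h\|^2/4$ for all such $I$ and all $h\in\mathcal C$, with probability at least $1-2e^{-L}$. If $\beta\in\mathcal C$ and $\|\beta\|\le2r$, at most $\vartheta n$ indices satisfy $|x_i^T\beta|>2r/\sqrt\vartheta$. Discarding them proves AH1 with
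$$\kappa=\frac\sigma4\min_{|t|\le2r/\sqrt\vartheta}b''(t).$$
Condition (2) then holds for small $c_1$ and large $C_1$.

For a fixed unit vector $h$, the independent variables $|x_i^Th|$ are stochastically dominated by $C'(1+|Z_i|)$, with $Z_i$ standard normal. Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|_4$ gives $\|Xh\|_4\le C'(n^{1/4}+\sqrt x)$ with probability at least $1-e^{-x}$. Apply this with $x=2K+2L$ on a $1/2$-net, of size at most $5^K$, of the unit sphere of each $W\in\mathcal F$. If $K+L\le\sqrt n$, then $\|Xh\|_4^2\le C'\sqrt n\|h\|^2$ on all these spaces, with probability at least $1-e^{-L}$. This implies AH2 when $(K+L)/\sqrt n$ is small. It also gives $\chi=O(\sqrt n)$, as needed for property 3. ∎

### Proof of Proposition 3

Let $\beta^*$ equal $\Delta$ on a uniformly random set of size $q$, and zero elsewhere. By Proposition 1, $k\le2q$. Since $\mathrm{Var}(Y_i)\le1+q\Delta^2$, the mutual information between this set and the data is at most $\frac n2\log(1+q\Delta^2)$. Fano's inequality and $\binom pq\ge p^{q/2}$ give
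$$\frac n2\log(1+q\Delta^2)\ge\frac q4\log p-\log2\ge\frac q8\log p.$$
The first consequence follows from $\log(1+x)\le x$. If $n\Delta^2\le C'\log p$, then $x=q\log p/n$ satisfies $x\le4\log(1+C'x)$ and is therefore bounded. ∎

## References

Auger, I.E., Lawrence, C.E.: Algorithms for the optimal identification of segment neighborhoods. Bull. Math. Biol. **51**, 39–54 (1989)

Fan, Z., Guan, L.: Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. Ann. Stat. **46**, 3217–3245 (2018)

Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

Höfling, H., Binder, H., Schumacher, M.: A coordinate-wise optimization algorithm for the Fused Lasso. arXiv:1011.6409 (2010)

Hsu, D., Kakade, S.M., Zhang, T.: A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab. **17**(52), 1–6 (2012)

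Jain, P., Tewari, A., Kar, P.: On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137 (2014)

Jeon, J.-J., Kwon, S., Choi, H.: Homogeneity detection for the high-dimensional generalized linear model. Comput. Stat. Data Anal. **114**, 61–74 (2017)

Ke, Z.T., Fan, J., Wu, Y.: Homogeneity pursuit. J. Am. Stat. Assoc. **110**, 175–194 (2015)

Padilla, O.H.M., Sharpnack, J., Scott, J.G., Tibshirani, R.J.: The DFS fused lasso: linear-time denoising over general graphs. J. Mach. Learn. Res. **18**(176), 1–36 (2018)

Shen, X., Huang, H.-C., Pan, W.: Simultaneous supervised clustering and feature selection over a graph. Biometrika **99**, 899–914 (2012)

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K.: Sparsity and smoothness via the fused lasso. J. R. Stat. Soc. Ser. B **67**, 91–108 (2005)

Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing: Theory and Applications, pp. 210–268. Cambridge University Press (2012)

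Viallon, V., Lambert-Lacroix, S., Hoefling, H., Picard, F.: On the robustness of the generalized fused lasso to prior specifications. Stat. Comput. **26**, 285–301 (2016)

Wang, F., Padilla, O.H.M., Yu, Y., Rinaldo, A.: Denoising and change point localisation in piecewise-constant high-dimensional regression coefficients. arXiv:2110.14298 (2021)

Wang, W., Wainwright, M.J., Ramchandran, K.: Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. IEEE Trans. Inf. Theory **56**, 2967–2979 (2010)

Wang, W., Wu, S., Zhu, Z., Zhou, L., Song, P.X.-K.: Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036 (2022)

Xu, S., Fan, Z.: Iterative alpha expansion for estimating gradient-sparse signals from linear measurements. J. R. Stat. Soc. Ser. B **83**, 271–292 (2021)

Xu, S., Fan, Z., Negahban, S.: Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. arXiv:2006.01662 (2020)

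Zhang, Y., Li, Z., Liu, S., Wang, X., Yin, J.: Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554 (2025)

Zhu, Y., Shen, X., Pan, W.: Simultaneous grouping pursuit and feature selection over an undirected graph. J. Am. Stat. Assoc. **108**, 713–725 (2013)

Zou, H.: The adaptive lasso and its oracle properties. J. Am. Stat. Assoc. **101**, 1418–1429 (2006)
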